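# Graph Partitioning with a Separation Condition Independent of the Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a graph with a latent partition $V_1,\dots,V_k$. Suppose that its adjacency matrix is within $\lambda$, in operator norm, of a matrix $\mathcal E$ that is constant on the blocks $V_i\times V_j$. For fixed $k$ and sufficiently regular $G$, Coja-Oghlan recovered the partition on a large core when the distinct columns of $\mathcal E$ are at distance at least $C\sqrt k\,\lambda/\sqrt{\min_i\#V_i}$. The later theorem of Awasthi and Sheffet has the same factor $\sqrt k$. We remove this factor: it suffices that the column of each class $V_i$ is at distance $C\lambda/\sqrt{\#V_i}$ from the others. The number and the sizes of the classes are arbitrary, no eigenvalue gap is assumed, and the algorithm is deterministic and runs in polynomial time on input $(G,k)$. The separation is optimal up to the constant $C$, and without regularity the factor $\sqrt k$ is necessary. The result extends to sparse graphs and applies to random graphs with a growing number of classes.

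## 1. Introduction and results

### 1.1. Spectral partitioning with many classes

The usual way to look for a latent partition is to cluster the columns of a rank $k$ approximation of the adjacency matrix. If the noise has operator norm $\lambda$, then the squared errors of these columns add up to $O(k\lambda^2)$. In the worst case all of this error falls on one class. For this reason the deterministic theorems of Coja-Oghlan [8, Theorem 1.2] and of Awasthi and Sheffet [5] need a separation that grows like $\sqrt k$.

We show that, under a regularity condition of the kind already assumed in [8], the separation need not grow with $k$ at all.

Throughout, $V=\{1,\dots,n\}$, $k\ge2$, and $\psi:V\to\{1,\dots,k\}$ is surjective. Put $V_i=\psi^{-1}(i)$, $n_i=\#V_i$ and $n_{\min}=\min_in_i$. Let $\mathbf p=(p_{ij})$ be a symmetric $k\times k$ matrix with entries in $[0,1]$, and let $\mathcal E_{vw}=p_{\psi(v)\psi(w)}$. The columns $\mathcal E_v$ with $v\in V_i$ all equal one vector $\mu_i$. We measure separation by
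$$\rho_i=\min_{j\ne i}\|\mu_i-\mu_j\|,\qquad \rho(v)=\rho_{\psi(v)},\qquad \Lambda=\min_i\rho_i\sqrt{n_i}.$$

### 1.2. Random graphs

We begin with an application. In the random graph $G_{n,k}(\psi,\mathbf p)$ of McSherry [15], each pair $\{v,w\}$ is an edge with probability $\mathcal E_{vw}$, independently. Put
$$q_{ij}=p_{ij}(1-p_{ij}),\qquad \sigma^*=\max_i\sum_jn_jq_{ij}.$$
All parameters, including $k$, may depend on $n$. We write w.h.p. for "with probability tending to one as $n\to\infty$".

**Theorem 1.1.** *There is an absolute constant $c_1$ with the following property. Let $t\ge\max\{1,\ln(\sigma^*+n/n_{\min})\}$, and suppose that for every $i$*
$$\rho_i^2\ge c_1\Big(\frac{\sigma^*}{n_i}+\sum_jq_{ij}+t\max_jq_{ij}+\frac{t^2}{n_{\min}}\Big).\tag{1.1}$$
*Let $G=G_{n,k}(\psi,\mathbf p)$.*

1. *If $n_{\min}\ge13\ln^3n$, then a polynomial-time algorithm with input $(G,k)$ misclassifies at most $ne^{-t}$ vertices w.h.p.*
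2. *If $t\ge\ln n$, then a polynomial-time algorithm with input $(G,k)$ recovers the partition exactly w.h.p.*

For comparison, [8, Theorem 1.1] assumes that $k$ is fixed, $n_{\min}\ge\ln^{30}n$, $\sigma^*\ge\ln^2(n/n_{\min})$ and
$$\min_i\rho_i^2\ge c_0k^3\frac{\sigma^*}{n_{\min}}+c_0\ln\Big(\sigma^*+\frac n{n_{\min}}\Big)\max_i\sum_jq_{ij}.$$
It guarantees at most $n_{\min}/\sigma^{*4}$ errors. With $t=5\ln(\sigma^*+n/n_{\min})$ we get the same bound for every $k$, with $k^3$ replaced by $1$ and the last sum replaced by its largest term. We do not treat the further assertion in [8] on the components outside the core.

### 1.3. The deterministic results

Now let $G$ be any graph on $V$, with adjacency matrix $A$, and let $M=A-\mathcal E$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on every $V_i$. The vector $d(v)=\Pi A_v$ lists the edge densities between $v$ and the classes, and $d(v)-\mathcal E_v=\Pi M_v$.

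Call $v$ *regular* if $\|\Pi M_v\|\le\rho(v)/28$. Put $x_v=0$ if $v$ is regular and $x_v=\|\Pi M_v\|$ otherwise, and let
$$\xi=\Big(\sum_vx_v^2\Big)^{1/2}.$$
A *core* is a set $H$ of regular vertices such that
$$\sum_{w\notin H}|M_{vw}|\le\rho(v)\sqrt{n_{\min}}/10\qquad\text{for all }v\in H.$$
We make three assumptions, for some $\lambda\ge1$.

**C1 (low-rank structure).** $\|M\|\le\lambda$.

**C2 (separation).** $\rho_i\ge10^6\lambda/\sqrt{n_i}$ for all $i$.

**C3 (approximate regularity).** $\xi\le\lambda$.

The following is our main result.

**Theorem 1.2.** *There is a deterministic polynomial-time algorithm* `Recover` *with the following property. If* **C1**–**C3** *hold, then on input $(G,k)$ it outputs a map $\tau:V\to\{1,\dots,k\}$ such that, after a permutation of the labels,*

(i) $\sum_v\|\mu_{\tau(v)}-\mu_{\psi(v)}\|^2\le9\xi^2$, *and*

(ii) $\tau$ *agrees with $\psi$ on every core.*

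*In particular, $\#(\tau^{-1}(i)\triangle V_i)\le10^{-11}n_i$ for every $i$, and $\tau=\psi$ if all vertices are regular.*

In sparse graphs a few vertices of high degree can spoil **C1**. As in [8], we can allow for this. Let $\Phi_{vw}=1$ if $\mathcal E_{vw}>1/2$ and $\Phi_{vw}=0$ otherwise. Let $G^*$ be the graph of the pairs $v\ne w$ with $A_{vw}\ne\Phi_{vw}$. Write $d^*(v)$ for degrees in $G^*$, and let $D(\Delta)=\{v:d^*(v)\le\Delta\}$. Let $M_X$ be $M$ with all entries outside $X\times X$ set to zero.

The next conditions concern numbers $K,\Delta_0\ge1$, the number $\lambda=K\sqrt{\Delta_0}$, and a set $H\subset D(\Delta_0)$.

**S1.** $\|M_{D(\Delta)}\|\le K\sqrt\Delta$ for all $\Delta\ge\Delta_0$.

**S2.** $\rho_i\ge3\cdot10^6\lambda/\sqrt{n_i}$ for all $i$.

**S3.** $\max_vd^*(v)\le\Delta_0+\ln^3n$ and $n_{\min}\ge13\ln^3n$.

**S4.** $\sum_{v\notin H}\|M_v\|_1^2\le\lambda^2n_{\min}$, and every $v\in H$ satisfies
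$$\|\Pi M_v\|\le\rho(v)/30,\qquad\sum_{w\notin H}|M_{vw}|\le\rho(v)\sqrt{n_{\min}}/1000.$$

**Theorem 1.3.** *If* **S1**–**S4** *hold, then a deterministic polynomial-time algorithm, given $G$, $k$ and $K$, outputs a partition that agrees with $V_1,\dots,V_k$ on $H$, up to a permutation of the labels.*

The algorithm of [8] likewise uses the coefficient of its spectral assumption, in its procedure `Approx`. For the random graphs of Theorem 1.1, $K$ is an absolute constant. In Section 2.1 we check that the hypotheses of [8, Theorem 1.2] imply **S1**–**S4**, with a factor $\sqrt k$ to spare in **S2**.

### 1.4. Related work

Kumar and Kannan [13] studied the clustering of arbitrary point sets under **C1**, with a separation of order $k\lambda/\sqrt{n_i}$. Awasthi and Sheffet [5] lowered this to order $\min\{\sqrt k\,\lambda,\|M\|_F\}/\sqrt{n_i}$. To our knowledge, this is the best previous deterministic bound for recovering every class with a general matrix $\mathbf p$.

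Awasthi and Sheffet need no regularity for approximate recovery. For exact recovery they use a proximity condition, which restricts a point only along the lines joining the centres. Our theorem therefore does not contain theirs. It uses the stronger regularity notion of [8] to save the factor $\sqrt k$, and Section 2.3 shows that some such assumption is needed.

Sinop [18] rounds, with no loss in $k$, a $k$-dimensional subspace that is close to the range of $\Pi$. This applies here if the $k$th singular value of $\mathcal E$ is a large multiple of $\lambda$. That singular value is at most $\Lambda$, and it vanishes whenever $\mathbf p$ is singular. Diakonikolas, Kane, Lee and Pittas [9] cluster balanced mixtures at a separation of order $\sqrt k$ standard deviations. Under **C1** alone this again gives $\sqrt k\,\lambda/\sqrt{n_i}$.

For random graphs, independence has been used to avoid factors of $k$. With $q_{\max}=\max q_{ij}$, Vu [19, Theorem 2, Condition 1] requires $\rho_i^2\ge C(nq_{\max}/n_{\min}+\ln n)$ and $n_{\min}\ge C\ln n$. For large $C$ this implies (1.1) with $t=2\ln n$. Giraud and Verzelen [11] obtain exponentially small error by semidefinite programming, with $n\max p_{ij}$ as the noise parameter in place of $\sigma^*$. Sharp constants are known in more restricted models [1, 10, 14]; we do not pursue them.

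### 1.5. Techniques and outline

If we knew $\Pi$, then regularity would let us read off the partition from the columns of $\Pi A$. If we only know a matrix $Q$, the additional noise is at most
$$\|(Q-\Pi)M\|_F\le\lambda\|Q-\Pi\|_F.$$
This bound involves the current error instead of $k$. So we cluster the columns of $QA$, take the projection of the resulting partition as the next guess, and repeat. We prove that the squared distance to $\Pi$ contracts, up to a small additive constant, *from any starting point*.

Two things make this work. First, a wrong guess may destroy the separation of the vectors $\mu_i$. We repair this by moving the guess towards a convex set that contains $\Pi$, using the relaxation method of Agmon [3] and of Motzkin and Schoenberg [17]. Second, the early partitions may miss whole classes or contain false ones. We use a greedy rule modelled on that of Mettu and Plaxton [16], and show that its error is linear in the excess noise even then.

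The final local improvement, the trimming of high degrees and the construction of the core follow Coja-Oghlan [8] and Alon and Kahale [4]. The use of (1.2) below to locate projected centres appears in [2, 19].

Section 2 contains examples. Section 3 describes the algorithm, and Sections 4–6 analyse its procedures. Theorem 1.3 is proved in Section 7 and Theorem 1.1 in Section 8.

### 1.6. Notation and preliminaries

We write $B_v$ for the $v$-column of a matrix $B$, and $\|B\|$ and $\|B\|_F$ for its operator and Frobenius norms. We often use $\|BB'\|_F\le\|B\|_F\|B'\|$. Applying $B$ to the indicator vector $\mathbf 1_S$ of a non-empty set $S$ gives
$$\Big\|\frac1{\#S}\sum_{v\in S}B_v\Big\|\le\frac{\|B\|}{\sqrt{\#S}}.\tag{1.2}$$
The columns of $\Pi$ have norm at most $n_{\min}^{-1/2}$, so
$$\|\Pi y\|\le\|y\|_1/\sqrt{n_{\min}}.\tag{1.3}$$
Note also that $\Pi\mathcal E=\mathcal E$, that $\Lambda\le n$, and that the open balls of radius $\rho_i/2$ around the points $\mu_i$ are pairwise disjoint.

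For a partition $T$ of $V$, let $P_T$ be the orthogonal projection onto the vectors that are constant on its classes. We identify a partition $T_1,\dots,T_k$ with its labelling $\tau$, and put
$$\ell_S(\tau)=\Big(\sum_{v\in S}\|\mu_{\tau(v)}-\mu_{\psi(v)}\|^2\Big)^{1/2},\qquad\ell(\tau)=\ell_V(\tau).$$
Let $m=\lceil\log_2n\rceil$. As in [8], we treat real arithmetic and the computation of singular vectors as exact.

## 2. Applications and examples

### 2.1. Coja-Oghlan's conditions

Assume the hypotheses **A1**–**A4** and **H1**–**H4** of [8, Theorem 1.2]. Write $\lambda_0$ for the spectral parameter there, so that $\lambda_0\ge\sigma^*\ge c_0$ with $c_0$ large. Our $G^*$ is the graph $G_1\cup G_2$ of [8]. Take $K=2c_0k$ and $\Delta_0=10\lambda_0$.

Then **H3** gives $H\subset D(\Delta_0)$, **A1** gives **S1**, and **A4** with [8, (3.1)] gives **S3**. Condition **A2** says that
$$\rho_i\sqrt{n_{\min}}\ge c_0^4\sqrt{k^3\lambda_0}=c_0^3\sqrt{k/40}\,\lambda,$$
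which implies **S2** with a factor $\sqrt k$ to spare.

For **S4**, observe that for every graph
$$|\Phi_{vw}-\mathcal E_{vw}|\le2q_{\psi(v)\psi(w)}\le2\sigma^*/n_{\min},\qquad\|M_v\|_1\le d^*(v)+1+2\sigma^*.\tag{2.1}$$
Hence **H1** gives $\sum_{v\notin H}\|M_v\|_1^2\le3n_{\min}$. For $v\in H$, conditions **H1** and **H4** give $\sum_{w\notin H}|M_{vw}|\le101$, and **H2** gives $\|\Pi M_v\|\le\sqrt{0.001}\,\rho(v)\le\rho(v)/30$. Thus Theorem 1.3 applies.

### 2.2. The separation is optimal

Let $G$ consist of $2k$ disjoint cliques of order $s\ge2$. Pair the cliques arbitrarily to form $k$ classes. Let $p_{ii}=(s-1)/(2s)$ and $p_{ij}=0$ for $i\ne j$. Then
$$\Pi M=0,\qquad\|M\|=s-1,\qquad\Lambda=\sqrt2\,(s-1).$$
The input $(G,k)$ does not determine the pairing. So for every $k$, Theorem 1.2 becomes false if $10^6$ is replaced by $\sqrt2$, whatever the running time.

### 2.3. Regularity is needed

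Let $k\ge57$, $r\ge1$ and $s=(k-1)r$. Let $G$ consist of $k-1$ disjoint cliques of order $s+r$. Form $V_k$ by taking $r$ vertices from each clique, and let $V_1,\dots,V_{k-1}$ be the remainders of the cliques. Put $p_{ii}=1$ for $i<k$, and let all other entries of $\mathbf p$ be zero.

Every class has size $s$ and $\rho_i=\sqrt s$, so $\Lambda=s$. Moreover,
$$\|M\|\le\sqrt{rs}+r+1\le3\Lambda/\sqrt{k-1}.$$
A vertex outside $V_k$ has $\|M_v\|_1=r+1$ and is regular by (1.3). A vertex of $V_k$ has $\|M_v\|^2\le2s$. Hence $\xi\le\sqrt2\,\Lambda$.

A second choice of $V_k$, disjoint from the first, meets each class of the first partition in at most a $1/(k-1)$ fraction of that class. No output can approximate all classes of both partitions.

Thus without **C3** a separation of order $\sqrt k\,\|M\|/\sqrt{n_i}$ is necessary. Since Theorem 1.2 allows $\xi\le10^{-6}\Lambda$, its tolerance for irregular vertices is also optimal up to a constant.

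## 3. The algorithm `Recover`

The algorithm tries decreasing values $\theta$ of the noise level. At level $\theta$ it uses a symmetric $0/1$ matrix $A^\theta$. For Theorem 1.2 this is always the adjacency matrix.

> **Algorithm 3.1.** `Recover`$(G,k)$
>
> For $\theta=2^m,2^{m-1},\dots,1$:
> 1. Let $T=$ `Alternate`$(A^\theta,\theta)$.
> 2. If `Test`$(A^\theta,\theta,k,T)$ accepts, output `Improve`$(A^\theta,T)$ and halt.

In Sections 3–6, $A$ is any symmetric $0/1$ matrix and $\theta\ge1$. We define $M$, $x_v$, $\xi$ and cores from $A$ as before. Thus
$$\|\Pi M_v\|\le\rho(v)/28+x_v\quad\text{for all }v.\tag{3.1}$$
Call $A$ *$\theta$-good* if $\|M\|\le\theta$ and $\xi\le\theta$. Call a partition *tight* if it has $k$ classes, which can be numbered so that $\ell(\tau)\le34\theta$.

The three procedures run in polynomial time and have the following properties.

**Proposition 3.2.** *If $A$ is $\theta$-good and $\Lambda\ge10^5\theta$, then* `Alternate`$(A,\theta)$ *returns a tight partition.*

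**Proposition 3.3.** *If $A$ is $\theta$-good, $\Lambda\ge10^5\theta$ and $T$ is tight, then the output of* `Improve`$(A,T)$ *satisfies* (i) *and* (ii) *of Theorem 1.2.*

**Proposition 3.4.** *Let $A$ be $\theta$-good.*

1. *If $\Lambda\ge5\cdot10^5\theta$, then* `Test` *accepts every tight partition.*
2. *If* `Test` *accepts some partition, then $\Lambda\ge10^5\theta$.*

**Corollary 3.5.** *Suppose that $\lambda\ge1$, that $\Lambda\ge10^6\lambda$, and that $A^\theta$ is $\theta$-good for all $\theta\ge\lambda$. Then* `Recover` *halts at some $\theta\ge\lambda$, and its output satisfies* (i) *and* (ii) *with respect to $A^\theta$.*

*Proof.* Let $\theta^*$ be the least power of two that is at least $\lambda$. Then $\theta^*\le2^m$ and $\Lambda\ge5\cdot10^5\theta^*$. If the loop reaches $\theta^*$, it halts there by Propositions 3.2 and 3.4(1). So it halts at some $\theta\ge\lambda$. For this $\theta$, Proposition 3.4(2) gives $\Lambda\ge10^5\theta$, and Propositions 3.2 and 3.3 apply. □

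*Proof of Theorem 1.2.* Apply Corollary 3.5 with $A^\theta=A$. The last assertions follow from (i), because $\#(\tau^{-1}(i)\triangle V_i)\le\ell(\tau)^2/\rho_i^2$. □

Only `Test` uses $k$. If a number $\theta$ with $\lambda\le\theta\le10^{-5}\Lambda$ is known, then $k$ need not be given.

## 4. Computing a tight partition

### 4.1. The procedure `Alternate`

In this section $A$ is $\theta$-good and $\Lambda\ge10^5\theta$. Put $F=100\theta$, so that $\Lambda\ge1000F$.

> **Algorithm 4.1.** `Alternate`$(A,\theta)$
>
> Set $P=0$. Perform steps 1–4 a total of $m+1$ times, and return the last partition $T$.
>
> 1. Set $N=I-P$. While $\|NA\|>2\theta$ or $\|N\|>2$, but at most $n^3$ times, do the following. Compute a unit vector $u$ and $y\in\{Au,\theta u\}$ with $\|Ny\|>2\theta$, and replace $N$ by $N-Nyy^T/(2\|y\|^2)$.
> 2. Set $Q=I-N$ and $Y=QA$. Let $B(v,r)=\{w:\|Y_w-Y_v\|\le r\}$. For each $v$, let $r(v)$ be the least $r>0$ with $r^2\,\#B(v,r)\ge F^2$.
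> 3. Scan the vertices in order of non-decreasing $r(v)$. Make $v$ a *centre* if $\|Y_v-Y_w\|>4r(v)$ for all earlier centres $w$.
> 4. Assign each $v$ to a centre $w$ that minimizes $\|Y_v-Y_w\|$. Let $T$ be the resulting partition, and set $P=P_T$.

Consider one pass through steps 1–4. Let $P$ be the projection at its start, and put $\varepsilon_v=\|Y_v-\mathcal E_v\|$. Call $v$ *near* if $\varepsilon_v\le\rho(v)/20$ and *far* otherwise. Let
$$W=\sum_{v\text{ far}}\varepsilon_v^2.$$

**Lemma 4.2.** *We have $\|Y-\mathcal E\|\le3\theta$ and $W\le50\theta^2(1+\|P-\Pi\|_F^2)$.*

**Lemma 4.3.** *We have $\|P_T-\Pi\|_F^2\le16W/F^2$. If $W\le100\theta^2$, then $T$ is tight.*

*Proof of Proposition 3.2.* The two lemmas give
$$\|P_T-\Pi\|_F^2\le0.08\,(1+\|P-\Pi\|_F^2).$$
Initially $\|P-\Pi\|_F^2=k\le n$. After $m$ passes it is at most $0.08^mn+0.09\le1$. In the last pass, therefore, $W\le100\theta^2$ and $T$ is tight. □

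### 4.2. Proof of Lemma 4.2

Let $N^*=I-\Pi$. Since $N^*A=N^*M$, every vector $y$ used in step 1 satisfies $\|N^*y\|\le\theta<\|Ny\|/2$. Hence
$$\langle(N-N^*)y,Ny\rangle\ge\|Ny\|^2/2.$$
One update therefore decreases $\|N-N^*\|_F^2$ by
$$\frac{\langle(N-N^*)y,Ny\rangle}{\|y\|^2}-\frac{\|Ny\|^2}{4\|y\|^2}\ge\frac{\|Ny\|^2}{4\|y\|^2}>\frac{\theta^2}{\|y\|^2}\ge\frac1{n^2}.$$
The last step uses $\|y\|\le\max\{n,\theta\}$ and $\theta\ge1$.

At the start $\|N-N^*\|_F^2=\|P-\Pi\|_F^2\le n$. So the loop ends after fewer than $n^3$ updates, and then
$$\|NA\|\le2\theta,\qquad\|N\|\le2,\qquad\|Q-\Pi\|_F\le\|P-\Pi\|_F.$$
As $Y-\mathcal E=M-NA$, the first assertion follows.

Next, $\|N\mathcal E\|\le\|NA\|+\|N\|\|M\|\le4\theta$. By (1.2),
$$\|N\mu_i\|\le4\theta/\sqrt{n_i}\le\rho_i/1000.$$
For $v\in V_i$ we have
$$Y_v-\mu_i=-N\mu_i+\Pi M_v+(Q-\Pi)M_v,$$
so (3.1) gives $\varepsilon_v\le\rho_i/25+x_v+\|(Q-\Pi)M_v\|$. If $v$ is far, then $\rho_i/25<0.8\,\varepsilon_v$, and thus $\varepsilon_v\le5(x_v+\|(Q-\Pi)M_v\|)$. Squaring and summing yields
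$$W\le50\big(\xi^2+\theta^2\|Q-\Pi\|_F^2\big),$$
which proves the second assertion. □

### 4.3. Proof of Lemma 4.3

By step 3, distinct centres $u,w$ satisfy
$$\|Y_u-Y_w\|>4\max\{r(u),r(w)\}.\tag{4.1}$$
Moreover, for every vertex $v$ there is a centre $w$ with
$$r(w)\le r(v),\qquad\|Y_v-Y_w\|\le4r(v).\tag{4.2}$$
Say that a centre $u$ *serves* $V_i$ if $\|Y_u-\mu_i\|\le2r(u)$. By (4.1), each class is served by at most one centre. A centre that serves no class is *spurious*.

**Fact 4.4.** *There are at most $2W/F^2$ spurious centres.*

*Proof.* Let $u$ be spurious, $r=r(u)$ and $B=B(u,r)$. Then $\#B\ge F^2/r^2$, and every $v\in B$ has $\varepsilon_v>r$.

Suppose that $B$ contains near vertices $v\in V_i$ and $w\in V_j$ with $i\ne j$, and put $R=\|\mu_i-\mu_j\|$. Then $r<\varepsilon_v\le R/20$ and $\varepsilon_w\le R/20$. This gives $R\le\varepsilon_v+2r+\varepsilon_w\le R/5$, which is impossible.

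So the near vertices of $B$ lie in one class $V_i$. Suppose there are $g\ge1$ of them. The mean of their columns in $Y$ is within $r$ of $Y_u$, and hence more than $r$ away from $\mu_i$. By (1.2) and Lemma 4.2 it is within $3\theta/\sqrt g$ of $\mu_i$. Thus $g\le9\theta^2/r^2\le\#B/2$.

It follows that the far vertices of $B$ contribute at least $r^2\#B/2\ge F^2/2$ to $W$. The balls of distinct centres are disjoint by (4.1). □

Call $V_i$ *intact* if at least half of its vertices are near and no spurious centre $u$ has $\|Y_u-\mu_i\|<\rho_i/2$. Let $b$ be the number of classes that are not intact.

A class that fails the first requirement contributes at least $n_i\rho_i^2/800\ge F^2$ to $W$. Each spurious centre violates the second requirement for at most one class. Therefore
$$b\le3W/F^2.\tag{4.3}$$

**Fact 4.5.** *Each intact class $V_i$ is served by a centre $w_i$ that serves no other class, and $\|Y_{w_i}-\mu_i\|\le\rho_i/5$. All near vertices of $V_i$ are assigned to $w_i$.*

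*Proof.* Let $v\in V_i$ be near. The ball $B(v,\rho_i/10)$ contains all near vertices of $V_i$. Since $n_i\rho_i^2/200\ge F^2$, we have $r(v)\le\rho_i/10$.

By (4.2) there is a centre $w_i$ with $r(w_i)\le\rho_i/10$ and $\|Y_{w_i}-\mu_i\|\le0.45\rho_i$. As $V_i$ is intact, $w_i$ serves some class $V_j$. Any such $j$ has $\|\mu_i-\mu_j\|\le0.65\rho_i$, so $j=i$. Hence $\|Y_{w_i}-\mu_i\|\le2r(w_i)\le\rho_i/5$.

We claim that every other centre $u$ has $\|Y_u-\mu_i\|\ge\rho_i/2$. For spurious $u$ this is part of the definition of an intact class. Otherwise $u$ serves some $V_j$ with $j\ne i$, and (4.1) gives
$$\|Y_u-\mu_i\|\ge\|Y_u-Y_{w_i}\|-2r(w_i)>2r(u)\ge\|Y_u-\mu_j\|.$$
The claim follows from the triangle inequality.

A near vertex of $V_i$ is thus within $0.25\rho_i$ of $Y_{w_i}$ and at least $0.45\rho_i$ away from every other centre. □

For intact $V_i$, let $T_i$ be the set of vertices assigned to $w_i$. Consider $v\in T_i\cap V_j$ with $j\ne i$, and put $R_v=\|\mu_i-\mu_j\|$. Then
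$$1/n_i\le R_v^2/\Lambda^2,\qquad\|Y_v-Y_{w_i}\|\ge0.8R_v-\varepsilon_v.\tag{4.4}$$
If $V_j$ is also intact, then $\|Y_v-Y_{w_i}\|\le\|Y_v-Y_{w_j}\|\le\varepsilon_v+0.2R_v$, and so
$$\varepsilon_v\ge0.3R_v.\tag{4.5}$$

**Fact 4.6.** *The sum of $\#(T_i\triangle V_i)/n_i$ over the intact classes is at most $4W/F^2$.*

*Proof.* A vertex $v\in V_i\setminus T_i$ is far by Fact 4.5. Its contribution is therefore $1/n_i\le\rho_i^2/\Lambda^2\le400\varepsilon_v^2/\Lambda^2$.

Call $v\in T_i\setminus V_i$ *stranded* if $\varepsilon_v\le R_v/20$. A vertex of $T_i\setminus V_i$ that is not stranded is far, and by (4.4) it contributes at most $400\varepsilon_v^2/\Lambda^2$. The contributions considered so far total at most $800W/\Lambda^2\le W/F^2$.

By (4.5), stranded vertices lie in classes that are not intact. Fix such a class $V_j$, and let $S$ be its set of stranded vertices. If $S\neq\emptyset$, choose $v\in S$ with $R=R_v$ maximal. Every $u\in S$ has $\|Y_u-\mu_j\|\le R/20$, so $S\subset B(v,R/10)$.

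By (4.4), the centre nearest to $Y_v$ is at distance at least $3R/4$. Hence (4.2) gives $r(v)\ge3R/16>R/10$. The definition of $r(v)$ now yields $\#S\le100F^2/R^2$. By (4.4) and the choice of $v$, the set $S$ contributes at most $\#S\cdot R^2/\Lambda^2\le1$.

The stranded vertices therefore contribute at most $b$ in all, and (4.3) completes the proof. □

*Proof of Lemma 4.3.* For intact $V_i$ we have
$$\|(I-P_T)\mathbf 1_{V_i}\|^2\le\|\mathbf 1_{V_i}-\mathbf 1_{T_i}\|^2=\#(T_i\triangle V_i).$$
For the other classes the left-hand side is at most $n_i$. Hence
$$\|(I-P_T)\Pi\|_F^2=\sum_i\frac{\|(I-P_T)\mathbf 1_{V_i}\|^2}{n_i}\le b+\frac{4W}{F^2}\le\frac{7W}{F^2}.$$
By Fact 4.4, $T$ has $k'\le k+2W/F^2$ classes. Since $\|(I-P_T)\Pi\|_F^2=k-\operatorname{tr}(P_T\Pi)$, we get
$$\|P_T-\Pi\|_F^2=k'-k+2\|(I-P_T)\Pi\|_F^2\le16W/F^2.$$

Now suppose that $W\le100\theta^2=F^2/100$. Then no centre is spurious and every class is intact, so $T=(T_1,\dots,T_k)$. By (4.5), every misplaced vertex is far, and $\ell(\tau)\le\sqrt W/0.3\le34\theta$. □

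## 5. Local improvement

### 5.1. The procedure `Improve`

For a partition $T=(T_a)$, write $P=P_T$ and $t_a=\#T_a$. Let $\nu_a$ be the mean of the vectors $PA_v$ over $v\in T_a$. Equivalently, $\nu_a$ is the $v$-column of $PAP$ for every $v\in T_a$.

> **Algorithm 5.1.** `Improve`$(A,T)$
>
> Repeat $m$ times: compute $P$ and the vectors $\nu_a$, and then simultaneously give each vertex $v$ a label $a$ that minimizes $\|PA_v-\nu_a\|$. Return the last labelling.

Let $U^\tau$ be the $k\times n$ matrix whose $w$-column has the entry $n_{\tau(w)}^{-1/2}$ in row $\tau(w)$ and zeros elsewhere. Put $J=U^\tau-U^\psi$. For $S\subset V$, let $J^S$ be $J$ with the columns outside $S$ set to zero.

**Lemma 5.2.** *Suppose that $A$ is $\theta$-good, $\Lambda\ge10^5\theta$ and $\ell(\tau)\le34\theta$. Then, for all $a$, $v$ and $S$:*

(a) $|t_a-n_a|\le10^{-6}n_a$;

(b) $\|(I-P)\mathcal E\|=\|\mathcal E(I-P)\|\le34\theta$;

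(c) $\|\nu_a-\mu_a\|\le\rho_a/1000$;

(d) $\|PA_v-\mathcal E_v\|\le\rho(v)/25+1.001(x_v+\|JM_v\|)$;

(e) $\|J^SM\|_F\le10^{-4}\ell_S(\tau)$.

*Proof.* Part (a) follows from $\#(T_a\triangle V_a)\le\ell(\tau)^2/\rho_a^2\le n_a\ell(\tau)^2/\Lambda^2$.

Let $\mathcal E^\tau$ be the matrix with columns $\mu_{\tau(v)}$. Then $\mathcal E^\tau(I-P)=0$ and $\|\mathcal E-\mathcal E^\tau\|_F=\ell(\tau)$. Together with the symmetry of $\mathcal E$, this gives (b).

Consequently the matrix
$$PA-\mathcal E^\tau=PM-(I-P)\mathcal E+(\mathcal E-\mathcal E^\tau)$$
has norm at most $69\theta$. Applying (1.2) to $T_a$ and using (a) gives (c).

For $v\in V_i$ we have $PA_v-\mu_i=PM_v-(I-P)\mu_i$. By (b) and (1.2), $\|(I-P)\mu_i\|\le\rho_i/1000$. For every vector $y$ we have $\|U^\psi y\|=\|\Pi y\|$, and (a) gives $\|Py\|\le1.001\|U^\tau y\|$. So
$$\|PM_v\|\le1.001\big(\|\Pi M_v\|+\|JM_v\|\big),$$
and (d) follows from (3.1).

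Finally, if $\tau(w)\ne\psi(w)$, then
$$\|J_w\|^2=\frac1{n_{\tau(w)}}+\frac1{n_{\psi(w)}}\le\frac{2\|\mu_{\tau(w)}-\mu_{\psi(w)}\|^2}{\Lambda^2}.$$
The other columns of $J$ vanish. Hence $\|J^SM\|_F\le\sqrt2\,\theta\,\ell_S(\tau)/\Lambda$, which gives (e). □

### 5.2. Proof of Proposition 3.3

Let $\tau$ be tight, and let $\tau'$ be the next labelling. Suppose that $v\in V_i$ and $\tau'(v)=a\ne i$, and put $R=\|\mu_i-\mu_a\|$. Since $\|PA_v-\nu_a\|\le\|PA_v-\nu_i\|$, Lemma 5.2(c) gives $\|PA_v-\mu_i\|\ge0.499R$. By part (d),
$$x_v+\|JM_v\|\ge0.45R.\tag{5.1}$$
Taking Euclidean norms over these vertices and using part (e), we obtain
$$\ell(\tau')\le2.3\,\xi+\ell(\tau)/10.$$
In particular $\tau'$ is tight again.

Put $\rho_{\min}=\min_i\rho_i$, and note that $34\theta\cdot10^{-m}\le10^{-3}\Lambda/n\le10^{-3}\rho_{\min}$. The output therefore satisfies $\ell\le2.6\,\xi+10^{-3}\rho_{\min}$. As either $\ell=0$ or $\ell\ge\rho_{\min}$, it follows that $\ell\le3\xi$. This is (i).

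Now let $H$ be a core, and suppose that the vertex $v$ in (5.1) lies in $H$. Then $x_v=0$. The columns of $J$ have norm at most $\sqrt{2/n_{\min}}$, so
$$\|J^{V\setminus H}M_v\|\le\sqrt2\,\rho_i/10\le0.15R.$$
Thus $\|J^HM_v\|\ge0.3R$. By part (e), $\ell_H(\tau')\le\ell_H(\tau)/10$. After $m$ rounds $\ell_H<\rho_{\min}$, and hence $\ell_H=0$. This is (ii). □

## 6. Finding the noise level

### 6.1. The procedure `Test`

The procedure checks empirical versions of **C1**–**C3**. In the notation of Section 5.1, put $\delta_a=\min_{b\ne a}\|\nu_a-\nu_b\|$, and for $v\in T_a$ put
$$y_v=\max\{0,\ \|PA_v-\nu_a\|-\delta_a/20\}.$$

> **Algorithm 6.1.** `Test`$(A,\theta,k,T)$
>
> Accept if and only if all of the following hold.
>
> **T1.** $T$ has $k$ classes and $\|A-PAP\|\le100\theta$.
>
> **T2.** $\delta_a\sqrt{t_a}\ge3\cdot10^5\theta$ for all $a$.
>
> **T3.** $\sum_vy_v^2\le(100\theta)^2$.

### 6.2. Proof of Proposition 3.4(1)

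We use Lemma 5.2. By (b), the matrix
$$A-PAP=(M-PMP)+(I-P)\mathcal E+P\mathcal E(I-P)$$
has norm at most $70\theta$, so **T1** holds. By (c), $\delta_a\ge0.998\rho_a$. With (a), this gives **T2**.

Let $v\in V_i\cap T_a$ and $R_v=\|\mu_i-\mu_a\|$. Then $\rho_i\le\rho_a+R_v$, so (c) and (d) give
$$\|PA_v-\nu_a\|\le0.041\rho_a+1.04R_v+1.001(x_v+\|JM_v\|).$$
Since $0.041\rho_a\le\delta_a/20$, part (e) yields
$$\Big(\sum_vy_v^2\Big)^{1/2}\le1.05\,\ell(\tau)+1.001\,\xi\le100\theta.$$
So **T3** holds. □

### 6.3. Proof of Proposition 3.4(2)

We show that an accepted partition nearly coincides with $V_1,\dots,V_k$. No separation of the vectors $\mu_i$ is assumed. Put
$$\Theta=100\theta,\qquad\Gamma=3000\Theta,\qquad n_{ia}=\#(V_i\cap T_a),\qquad R_{ia}=\|\mu_i-\nu_a\|.$$

*Step 1: two bounds on $R_{ia}$.* By **T1**, $\|\mathcal E-PAP\|\le2\Theta$. Hence (1.2) gives
$$n_{ia}R_{ia}^2\le4\Theta^2.\tag{6.1}$$
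Also $\|(I-P)\mathcal E\|\le2\Theta$, so $\|(I-P)\mu_i\|\le2\Theta/\sqrt{n_i}$. For $v\in V_i\cap T_a$,
$$\mu_i-\nu_a=(PA_v-\nu_a)+(I-P)\mu_i-P\Pi M_v-P(I-\Pi)M_v.$$
Writing $z_v=x_v+y_v+\|P(I-\Pi)M_v\|$, we deduce that
$$R_{ia}\le\frac{\delta_a}{20}+\frac{2\Theta}{\sqrt{n_i}}+\frac{\rho_i}{28}+z_v.\tag{6.2}$$

*Step 2: a distance between the partitions.* Say that $V_i$ is *attached* to $T_a$ if $R_{ia}\le\delta_a/4$. If $V_i$ is attached to $T_b$, then
$$R_{ia}\ge\tfrac34\|\nu_a-\nu_b\|\ge\tfrac34\max\{\delta_a,\delta_b\}\quad\text{for all }a\ne b.\tag{6.3}$$
So $V_i$ is attached to at most one class. Let $X_a$ be the union of the classes attached to $T_a$, and put
$$\eta=\sum_a\#(T_a\triangle X_a)/t_a.$$
As $\Pi\mathbf 1_{X_a}=\mathbf 1_{X_a}$, we have
$$\|P(I-\Pi)\|_F^2=\sum_a\|(I-\Pi)\mathbf 1_{T_a}\|^2/t_a\le\eta.$$
Hence, by **T3**,
$$\sum_vz_v^2\le3(\theta^2+\Theta^2+\theta^2\eta)\le4\Theta^2(1+\eta).\tag{6.4}$$

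Call $(i,a)$ a *crossing pair* if $n_{ia}>0$ and $V_i$ is not attached to $T_a$. Let $\Sigma$ be the sum of $n_{ia}R_{ia}^2$ over the crossing pairs.

A vertex of $V_i\cap T_a$ contributes to $\eta$ only if $(i,a)$ is crossing. It then contributes $1/t_a$, plus $1/t_b$ if $V_i$ is attached to some $T_b$. By **T2** and (6.3), these terms are at most $16R_{ia}^2/\Gamma^2$ and $2R_{ia}^2/\Gamma^2$ respectively. Therefore
$$\eta\le18\,\Sigma/\Gamma^2.\tag{6.5}$$

*Step 3: most classes have partners.* Call $V_i$ and $T_a$ *partners* if $V_i$ is the only class attached to $T_a$ and $n_i\ge t_a/2$.

At most $\eta$ indices $a$ have $X_a=\emptyset$. Both partitions have $k$ classes, so at most $\eta$ indices $a$ have two or more classes attached. At most $2\eta$ indices have $\#X_a<t_a/2$. Thus at most $3\eta$ classes $T_a$ lack a partner, and equally many classes $V_i$ lack one.

*Step 4: bounding $\Sigma$.* We distinguish three kinds of crossing pairs.

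- Suppose that $R_{ia}<10\Theta/\sqrt{n_i}$. Then $V_i$ has no partner, since a partner $T_b$ would give $R_{ia}\ge\frac34\delta_b\ge\frac34\Gamma/\sqrt{2n_i}$. For each $i$ these pairs contribute at most $100\Theta^2$ to $\Sigma$. Their total is at most $300\Theta^2\eta$.

- Suppose that $R_{ia}<\rho_i/2$. For each $a$ there is at most one such $i$. Moreover $X_a=\emptyset$, since an attached class $V_j$ would have $j\ne i$ and give $\rho_i\le R_{ia}+\delta_a/4<2R_{ia}$. By (6.1), these pairs contribute at most $4\Theta^2\eta$.

- For any other crossing pair, the first three terms on the right of (6.2) sum to at most $(\frac15+\frac15+\frac1{14})R_{ia}\le R_{ia}/2$. So $z_v\ge R_{ia}/2$ for all $v\in V_i\cap T_a$. By (6.4), these pairs contribute at most $16\Theta^2(1+\eta)$.

Altogether $\Sigma\le320\Theta^2(1+\eta)$. Now (6.5) gives $\eta\le(1+\eta)/1000$, so $3\eta<1$. By Step 3, every class has a partner.

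Let $V_i$ and $V_j$ be distinct classes, with partners $T_a$ and $T_b$. Then $\|\mu_i-\mu_j\|\ge\|\nu_a-\nu_b\|/2\ge\delta_a/2$. Hence
$$\rho_i\sqrt{n_i}\ge\frac{\delta_a\sqrt{t_a}}{2\sqrt2}\ge\frac\Gamma3=10^5\theta.\qquad\square$$

## 7. Trimming vertices of high degree

For Theorem 1.3 we run `Recover` with the following matrices $A^\theta$. Put $L=\ln^3n$.

> **Algorithm 7.1.** `Trim`$(G,\theta)$
>
> 1. Let $\Delta=\theta^2/(9K^2)$. If $\Delta\ge L$, return $A^\theta=A$.
> 2. For each $v$, let $S_v=\{u:\|A_u-A_v\|_1\le6L\}$. Let $\varphi_{wv}$ be the majority value of $A_{wu}$ over $u\in S_v$.
> 3. Let $X$ be the set of vertices $v$ with $\#\{w\ne v:A_{wv}\ne\varphi_{wv}\}>\Delta$. Return the matrix $A^\theta$ that agrees with $\varphi$ in the rows and columns of $X$ and with $A$ elsewhere.

**Lemma 7.2.** *Assume* **S1**–**S4** *and $\theta\ge3\lambda$. Then $A^\theta$ is $\theta$-good, and $H$ is a core with respect to $A^\theta$.*

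*Proof.* Note that $\Delta\ge\Delta_0$. Put $M^\theta=A^\theta-\mathcal E$. If $\Delta\ge L$, then $D(2\Delta)=V$ by **S3**, so $\|M^\theta\|\le K\sqrt{2\Delta}\le\theta$.

Suppose that $\Delta<L$. Then $\|A_v-\Phi_v\|_1\le3L$ for all $v$, by **S3**. Two distinct columns of $\Phi$ differ in at least $n_{\min}\ge13L$ places. So $S_v=\{u:\Phi_u=\Phi_v\}$. This set has at least $13L$ elements, and for each $w$ at most $3L$ of them have $A_{wu}\ne\Phi_{wu}$. Hence $\varphi=\Phi$ and $X=V\setminus D(\Delta)\subset V\setminus H$.

As $\Phi_{vw}$ is a nearest $0/1$ value to $\mathcal E_{vw}$, we have $|\Phi_{vw}-\mathcal E_{vw}|\le|M_{vw}|$. The columns of $\Phi-\mathcal E$ are fixed by $\Pi$. So (1.3) and **S4** give $\sum_{v\in X}\|\Phi_v-\mathcal E_v\|^2\le\lambda^2$. By symmetry and **S1**,
$$\|M^\theta\|\le\|M_{D(\Delta)}\|+\sqrt2\,\lambda\le\theta/3+\sqrt2\,\lambda\le\theta.$$

In both cases $|M^\theta_{vw}|\le|M_{vw}|$ for all $v,w$, and $M^\theta=M$ on $H\times H$. For $v\in H$, (1.3) and **S4** now give
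$$\|\Pi M_v^\theta\|\le\rho(v)/30+2\rho(v)/1000\le\rho(v)/28.$$
Thus the vertices of $H$ are regular for $A^\theta$, and $H$ is a core by **S4**. Finally, for $A^\theta$ we have $\xi^2\le\sum_{v\notin H}\|M_v\|_1^2/n_{\min}\le\lambda^2$. □

*Proof of Theorem 1.3.* By Lemma 7.2 and **S2**, Corollary 3.5 applies with $3\lambda$ in place of $\lambda$. Assertion (ii) gives the result. □

## 8. The random graph $G_{n,k}(\psi,\mathbf p)$

Assume (1.1), so that $\Lambda^2\ge c_1(\sigma^*+t^2)$. We choose large absolute constants $c$, $K$, $c_1$ in this order, and set $\Delta_0=c(\sigma^*+t^2)$. The lemmas of this section need no lower bound on $n_{\min}$.

### 8.1. Preliminaries

We use three published results. In the first two, $Z$ is a symmetric $n\times n$ matrix with zero diagonal. Its entries above the diagonal are independent, have mean zero and lie in $[-1,1]$. Let $\gamma\ge2$ satisfy $\max_v\sum_w\mathrm EZ_{vw}^2\le\gamma^2$.

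**(P1)** [6, Corollary 3.12 and Remark 3.13]. W.h.p. $\|Z\|=O(\gamma+\sqrt{\ln n})$.

**(P2)** [7, Theorem 2.5 and Lemma 4.1]. Suppose that $\max\mathrm EZ_{vw}^2\le\kappa\gamma^2/n$ and $\gamma\le n^{1/13}\kappa^{-1/12}$ for some $\kappa\ge1$. Then w.h.p. the non-backtracking matrix of $Z$ has spectral radius less than $C_0\gamma$, for an absolute constant $C_0\ge2$. Moreover, a real $\zeta$ with $|\zeta|>1$ is an eigenvalue of that matrix if and only if the matrix $\mathcal L(\zeta)$ with entries
$$\mathcal L_{vv}=1+\sum_w\frac{Z_{vw}^2}{\zeta^2-Z_{vw}^2},\qquad\mathcal L_{vw}=-\frac{\zeta Z_{vw}}{\zeta^2-Z_{vw}^2}\quad(v\ne w)$$
is singular.

**(P3)** [12, Theorem 1.1]. Let $X_w$ be independent mean-zero vectors with $\|X_w\|\le\beta$. Suppose that $\sum_w\mathrm E\langle u,X_w\rangle^2\le s^2$ for all unit vectors $u$, and let $S=\|\sum_wX_w\|$. Then for $h>0$,
$$\mathrm P[S\ge\mathrm ES+h]\le\exp\Big(-\frac{h^2}{2s^2+4\beta\,\mathrm ES+3\beta h}\Big).$$
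In particular, $S=O(\mathrm ES+s\sqrt x+\beta x)$ with probability at least $1-e^{-x}$.

The degree $d^*(v)$ is a sum of independent Bernoulli variables with mean at most $2\sigma^*$. Markov's inequality for $e^{d^*(v)}$ gives
$$\mathrm P[d^*(v)\ge x]\le e^{4\sigma^*-x}.\tag{8.1}$$

### 8.2. The spectral condition

**Lemma 8.1.** *W.h.p.* **S1** *holds. If $\sigma^*+t^2\ge\ln n$, then w.h.p. even $\|M\|\le K\sqrt{\Delta_0}$.*

*Proof.* Let $Z$ be $M$ with its diagonal set to zero, so that $\|M-Z\|\le1$. Put $\gamma^2=\sigma^*+4\le\Delta_0$. If $\sigma^*+t^2\ge\ln n$, both assertions follow from (P1).

Otherwise $\kappa=n/n_{\min}\le e^t=n^{o(1)}$ and $\gamma=n^{o(1)}$. Since $\mathrm EZ_{vw}^2\le\sigma^*/n_{\min}$, (P2) applies. We argue as in [7, Proposition 4.2].

Let $\Delta\ge\Delta_0$ and $z=C_0\sqrt\Delta$. On the event in (P2), $\mathcal L(\zeta)$ is non-singular for all real $|\zeta|\ge z$. It tends to $I$ as $|\zeta|\to\infty$. By continuity, $\mathcal L(z)$ and $\mathcal L(-z)$ are positive definite.

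Write $\mathcal L(\pm z)=I\mp Z/z+R^\pm$. The matrix $R^\pm$ is symmetric, and the absolute values in its row $v$ sum to at most $4\|M_v\|_1/z^2$. For $v\in D(\Delta)$ we have $\|M_v\|_1\le2\Delta$ by (2.1). Hence $\|R^\pm_{D(\Delta)}\|\le2$. Restricting the two positive definite matrices to $D(\Delta)$ gives $\|Z_{D(\Delta)}\|\le3z$. □

### 8.3. The core

Call $v$ *bad* if $d^*(v)>\Delta_0$ or $\|\Pi M_v\|>\rho(v)/30$. Let $f_v=(1+\|M_v\|_1)^2$ if $v$ is bad, and $f_v=0$ otherwise.

**Lemma 8.2.** *W.h.p. $\sum_vf_v\le ne^{-10t}$.*

*Proof.* Let $v\in V_i$. Apply (P3) to $X_w=M_{wv}\Pi_w$ for $w\ne v$, with $x=ct$. We may take $\beta=n_{\min}^{-1/2}$ and $s^2=\max_jq_{ij}$, and we have $(\mathrm ES)^2\le\sum_jq_{ij}$. The term $w=v$ adds at most $\beta$ to $\|\Pi M_v\|$. By (1.1) and (8.1), $v$ is bad with probability at most $2e^{-ct}$.

By (2.1) and (8.1),
$$\mathrm E(1+\|M_v\|_1)^8=O\big((1+\sigma^*)^8\big)=O(e^{8t}).$$
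For large $c$, the Cauchy–Schwarz inequality thus gives $\mathrm Ef_v\le\mathrm Ef_v^2\le e^{-40t}$.

For $v\ne w$, put $g_{vw}=\mathrm E[f_v\mid A_{vw}]$. Given $A_{vw}$, the variables $f_v$ and $f_w$ are independent. So
$$\operatorname{Cov}(f_v,f_w)=\operatorname{Cov}(g_{vw},g_{wv})\le\tfrac12(\operatorname{Var}g_{vw}+\operatorname{Var}g_{wv}).$$
By Bessel's inequality, $\sum_w\operatorname{Var}g_{vw}\le\operatorname{Var}f_v$. Hence $\operatorname{Var}\sum_vf_v\le2ne^{-40t}$. Chebyshev's inequality bounds the failure probability by $8/n$. □

**Lemma 8.3.** *W.h.p. there is a set $H\subset D(\Delta_0)$ that satisfies* **S4** *and has $\#(V\setminus H)\le2ne^{-10t}$.*

*Proof.* By (2.1), each edge of $G^*$ is present with probability at most $p^*=2e^{2t}/n$. Let $1\le s\le2ne^{-10t}$. The probability that some $s$ vertices span at least $10s$ edges of $G^*$ is at most
$$\Big[\frac{en}s\Big(\frac{esp^*}{20}\Big)^{10}\Big]^s\le\big[(s/n)^9e^{20t}\big]^s\le(s/n)^{2s}\le n^{-2}.$$
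So w.h.p. there is no such set for any such $s$. Assume this and the conclusion of Lemma 8.2.

Let $X$ initially be the set of bad vertices, and let $s_0\le ne^{-10t}$ be its size. While some vertex outside $X$ has at least $20$ neighbours in $X$ in the graph $G^*$, add it to $X$. If $s_0=0$, nothing is added. Otherwise fewer than $s_0$ vertices are added, since after $s_0$ additions there would be $2s_0$ vertices spanning at least $20s_0$ edges. Thus in the end
$$\#X\le2ne^{-10t}\le2n_{\min}e^{-9t}.$$

Put $H=V\setminus X$. A vertex $v\in H$ is not bad, and (2.1) and (1.1) give
$$\sum_{w\in X}|M_{vw}|\le20+\frac{2\sigma^*\#X}{n_{\min}}\le21\le\frac{\rho(v)\sqrt{n_{\min}}}{1000}.$$
Vertices that are not bad have $\|M_v\|_1\le2\Delta_0$. Using $\Delta_0\le2ce^t$, we obtain
$$\sum_{v\in X}\|M_v\|_1^2\le\sum_vf_v+4\Delta_0^2\,\#X\le9\Delta_0^2e^{-9t}n_{\min}\le c\,\Delta_0n_{\min}.$$
This is at most $\lambda^2n_{\min}$ once $K^2\ge c$. □

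*Proof of Theorem 1.1.* Condition **S2** holds because $\Lambda^2\ge c_1\Delta_0/c$. In case 1, condition **S3** holds w.h.p. by (8.1). Lemmas 8.1 and 8.3 supply **S1** and **S4**. By Theorem 1.3, w.h.p. at most $2ne^{-10t}\le ne^{-t}$ vertices are misclassified.

In case 2, Lemma 8.1 gives $\|M\|\le\lambda=K\sqrt{\Delta_0}$ w.h.p. Lemma 8.2 shows that w.h.p. no vertex is bad, so that $\xi=0$. Theorem 1.2 then gives exact recovery. □
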